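# Pseudo-inverse reconstruction of periodic bandlimited signals from leaky integrate-and-fire encoding in polynomially many iterations

Claude

*Autonomous unpublished manuscript*

***Abstract*—** A leaky integrate-and-fire (LIF) encoder supplies weighted integrals of its input between firing instants. Projection onto convex sets (POCS) is known to converge to a weighted pseudo-inverse of this sampling map. Under oversampling, however, its worst-case number of iterations is at least exponential in the longest interspike interval. For periodic bandlimited signals, we construct a stationary iteration that has the same limit for every firing sequence, leakage and data vector. In exact arithmetic, it reaches an accuracy $\tau$ relative to the data in $(2L/\eta)^C\log(2/\tau)$ steps, where $C$ is an absolute constant that we do not evaluate. In units of the Nyquist period, $\eta$ is the least of 1, the leakage time constant and the shortest interspike interval. The length $L$ is at least the longest interval, and is such that the spike count over every window of length $L$ exceeds the Nyquist count by one or more, or always falls short of it by one or more. The signal period may always be taken for $L$. The bound has no other dependence on the period or on the number of spikes. Each step uses one Hilbert transform and corrections local to the interspike intervals.

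***Index Terms*—** integrate and fire, leakage, nonuniform sampling, weighted pseudo-inverse, POCS, Douglas–Rachford iteration, logarithmic potential, contraction.

## I. Introduction

A leaky integrate-and-fire (LIF) encoder charges a lossy integrator with its input, then emits a spike and resets whenever the charge reaches a threshold. Measuring times in place of amplitudes suits low-power circuits, but it leaves the decoder with integrals over intervals whose lengths it does not control. Iterative recovery of bandlimited inputs from such data goes back to Lazar and Tóth [1] and, with leakage, to Lazar [2]. Their guarantees require dense firing.

Building on [3], Thao, Rzepka and Miśkowicz [4] removed this requirement. Their main result is that projection onto convex sets (POCS) converges to a weighted pseudo-inverse $S_P^\dagger\boldsymbol\theta$ of the data $\boldsymbol\theta$, whether the samples are redundant, insufficient or noisy. The contraction factor is only shown to be less than 1. In their experiments, it is as large as $1-8\cdot10^{-7}$ with 50% oversampling. This paper has two goals:

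1. Keep the limit $S_P^\dagger\boldsymbol\theta$, with no restriction on the firing instants.
2. Reach it in a number of steps that is polynomial in the local time scales of the spike train.

The convergence theorem has since been extended to infinitely many samples and to general orthogonal projections [5], [6]. The speed there remains tied to the smallest nonzero singular value of the sampling map. Explicit rates are available when all gaps are below the Nyquist period [1], [7]. The one-step decoder of [8] tolerates long gaps, but its error bound is proportional to the threshold. One can also turn to finite linear algebra, such as conjugate gradients run to termination or, for point samples, fast direct solvers [9]. Our interest is in the setting of [4], where one fixed filtering step is repeated on a signal of arbitrarily long duration. We know of no earlier polynomial bound on the number of such steps needed for LIF pseudo-inversion with long gaps.

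We work with signals of period $T$ and Nyquist period 1. The relevant parameter is $Q=2L/\eta$, defined in Section II-C. There, $\eta$ is the shortest time scale of the encoding, and $L$ is a window length over which the firing is consistently faster, or consistently slower, than the Nyquist rate. Our contributions are as follows.

- (a) We give an iteration that converges to $S_P^\dagger\boldsymbol\theta$ with a contraction factor of at most $1-Q^{-C}$ in a weighted norm, where $C$ is absolute. It needs $Q^C\log(2/\tau)$ steps for a mean-square accuracy $\tau$ (Theorem 1). This covers incomplete sampling, critical sampling and oversampling.
- (b) We construct the weight from the firing instants by $O(Q^4)$ convolutions, with no matrix inversion.
- (c) We exhibit LIF outputs with $Q=8L$ and arbitrarily large $T$, on which POCS needs $\exp(\Omega(L^{2/3}))$ steps from the worst initial estimate.

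Several tools are borrowed. The iteration is a Douglas–Rachford splitting [10]. The dependence of its rate on the metric and on subspace angles is studied in [11], [12]. The explicit weighted projection is the periodic form of a reproducing kernel of de Branges [13]. Potentials constrained by a node density were introduced by Rakhmanov to estimate polynomials on discrete sets [14], [15], and potentials give the exponential ill-conditioning of Vandermonde matrices in [16]. Decaying multipliers and the replacement of densities by zeros are techniques of sampling theory [17], [18]. What we add is a choice of metric in which the exponential ill-conditioning disappears from the iteration while the limit stays the same.

The paper proceeds as follows. Section II fixes the setting, and Section III quantifies the slowness of POCS. Section IV defines the new iteration and reduces its rate to two inequalities. Section V constructs the weight, and Section VI establishes its sampling properties. Section VII proves the main theorem. Section VIII gives a discrete-time form for the case of unique reconstruction. Three technical proofs are placed in the Appendix.

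## II. Signal and system settings

### A. Signal setting

As in the finite-time model of [4], $T\ge3$ is an odd integer and signals are real and $T$-periodic, with $\langle u,v\rangle:=\int_0^Tuv$ and $\|u\|^2:=\langle u,u\rangle$. For odd $D$, let $\mathcal B_D$ be the $D$-dimensional space of trigonometric polynomials of period $T$ and degree at most $(D-1)/2$. The bandlimited signals form $\mathcal B:=\mathcal B_T$. A nonzero element of $\mathcal B_D$ has at most $D-1$ zeros per period. We write

$$d(t):=\operatorname{dist}(t,T\mathbb Z),\qquad \omega(t):=(1+d(t))^{-2}.$$

### B. LIF samples

Let $0=t_0<t_1<\dots<t_N\le T$ be the firing instants, with $N\ge1$. Put $I_n:=[t_{n-1},t_n)$, $\Delta t_n:=t_n-t_{n-1}$ and $\Delta_{\max}:=\max_n\Delta t_n$. With leakage $\alpha\ge0$, the spikes determine the values $\theta_n=\langle h_n,x\rangle$ of the input $x$, where

$$h_n(t):=e^{-\alpha(t_n-t)}1_{I_n}(t).\tag{1}$$

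We will only use that $h_n$ vanishes outside $I_n$, is positive on $I_n$, and has an $\alpha$-Lipschitz logarithm there. For $u\in L^2$ and $\mathbf c\in\mathbb R^N$, define

$$Su:=(\langle h_n,u\rangle)_{n=1}^N,\qquad \|\mathbf c\|_P^2:=\sum_n c_n^2/\|h_n\|^2.\tag{2}$$

For any $\boldsymbol\theta\in\mathbb R^N$, $S_P^\dagger\boldsymbol\theta$ is the element of least norm among the minimizers of $\|Su-\boldsymbol\theta\|_P$ over $\mathcal B$. A continuous $u$ with $\langle h_n,u\rangle=0$ vanishes at an interior point of $I_n$. Hence $S$ is injective on $\mathcal B$ when $N\ge T$.

### C. Scales of the firing sequence

The *firing rate* is the periodic function $w$ equal to $1/\Delta t_n$ on $I_n$ and to 0 on $[t_N,T)$. Let

$$\eta:=\min\big(1,\ 1/\alpha,\ \min_n\Delta t_n\big).$$

Fix a length $L$ with $\max(1,\Delta_{\max})\le L\le T$ such that one of the following holds:

$$\int_t^{t+L}w\ge L+1\ \ \forall t,\qquad\text{or}\qquad\int_t^{t+L}w\le L-1\ \ \forall t,\qquad\text{or}\qquad L=N=T.\tag{3}$$

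This does not restrict the firing instants, since $L=T$ always qualifies. By averaging over $t$, the first two cases imply $N/T\ge1+1/L$ and $N/T\le1-1/L$, respectively. We set

$$Q:=2L/\eta\ge2,\qquad \nu:=+1\ \text{ if }N\ge T,\qquad \nu:=-1\ \text{ if }N<T.\tag{4}$$

The letter $C$ denotes absolute constants. We write $a\lesssim b$ for $a\le Q^Cb$, and $a\asymp b$ when also $b\lesssim a$.

## III. Limitation of the POCS method

On $\mathcal B$, a POCS step is $u\mapsto u+S^*(\boldsymbol\theta-Su)$, with the adjoint taken for $\|\cdot\|_P$. When $N\ge T$, its contraction factor $\gamma_P$ satisfies

$$1-\gamma_P=\min_{u\in\mathcal B\setminus\{0\}}\|Su\|_P^2/\|u\|^2.\tag{5}$$

Whatever the data, an initial error that minimizes (5) is multiplied by exactly $\gamma_P$ at each step. The next estimate is an elementary instance of the classical time concentration of bandlimited signals [19]. It uses the Fejér kernel of degree $J-1$,

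$$F_J(t):=\frac{\sin^2(\pi Jt/T)}{J^2\sin^2(\pi t/T)}\le\min\Big(1,\frac{T^2}{4J^2d(t)^2}\Big).\tag{6}$$

**Proposition 1.** *If $N\ge T$, then $1-\gamma_P\le Ce^{-\Delta_{\max}/8}$.*

*Proof.* We may assume $\Delta:=\Delta_{\max}\ge32$. Let $I_n$ be a longest interval, and move the origin to its center. Put $q:=\lfloor\Delta/32\rfloor$ and $J:=\lceil T/(8q)\rceil\le T/4$. Choose $a^2+b^2=1$ so that

$$f(t):=\big(a+b\tfrac{T}{2\pi}\sin\tfrac{2\pi t}{T}\big)F_J(t)^q$$

satisfies $\langle h_n,f\rangle=0$. Its degree is at most $T/8+1$, so $f\in\mathcal B$. Since $F_J\ge1/2$ on $[-1,1]$, we have $\|f\|^2\ge4^{-q}/C$. By (6), $F_J\le(\Delta/8d)^2$. Bessel's inequality then gives

$$\|Sf\|_P^2\le\int_{d\ge\Delta/2}f^2\le C\Delta^3\,4^{-4q}.$$

The ratio in (5) is thus at most $C\Delta^364^{-q}\le C'e^{-\Delta/8}$. ∎

For an example produced by an encoder, let $L\ge3$ divide $T$. Take $\alpha=0$, bias $1/2$, threshold $1/4$ and input $x(t)=-\frac12\cos(2\pi t/L)$. The integrated signal is $\sin^2(\pi t/L)$, so there are $2L$ spikes per length $L$. All intervals have length at least $1/4$, and the first has length at least $0.4L^{2/3}$. Thus $Q\le8L$, while $1-\gamma_P\le C\exp(-L^{2/3}/20)$ for every such $T$. In the estimates below we may take $\eta=1/4$ for this example, since only the lower bounds that define $\eta$ are used.

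## IV. Reconstruction by weighted reflections

Proposition 1 rests on signals that are far larger inside a gap than around it. This suggests measuring signals relative to an envelope $W$ that follows this growth. Two difficulties arise. The projection onto $\mathcal B$ must remain explicit, and the change of norm must not change the limit.

### A. Weighted lowpass projection

For real numbers $a_1,\dots,a_T$ and $E_0>0$, to be chosen in Section V, define

$$E(t):=E_0\prod_{j=1}^T2\sin\frac{\pi(t-a_j+i\eta)}{T},\qquad W:=|E|>0.\tag{7}$$

We use the inner product $\langle u,v\rangle_W:=\langle u/W,v/W\rangle$, its norm $\|\cdot\|_W$, and the sample norm $\|\mathbf c\|_W^2:=\sum_nc_n^2/\|h_nW\|^2$. The functions $e_n:=h_nW^2/\|h_nW\|$ are orthonormal for $\langle\cdot,\cdot\rangle_W$, and $\langle u,e_n\rangle_W=\langle h_n,u\rangle/\|h_nW\|$. In particular, $\|Su\|_W\le\|u\|_W$.

As $E(t+T)=-E(t)$, the frequencies of $u/E$ are odd multiples of $\pi/T$. Let $\mathsf H$ multiply each Fourier component by the sign of its frequency. Up to a factor $i$, this is the Hilbert transform.

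**Proposition 2.** *The orthogonal projection onto $\mathcal B$ for $\langle\cdot,\cdot\rangle_W$ is*

$$P_Wu=\operatorname{Re}\big(E\,\mathsf H(u/E)\big).\tag{8}$$

*Proof.* The map (8) is self-adjoint for $\langle\cdot,\cdot\rangle_W$ because $\mathsf H$ is self-adjoint in $L^2$.

The function $e^{i\pi t}E(t)$ is a polynomial in $e^{2\pi it/T}$ with no zero in the closed unit disk. So for $u\in\mathcal B$, $u/E$ has only positive frequencies, and (8) returns $u$.

For general real $u$, split $u/E=g_++g_-$ by the sign of the frequency. Then (8) equals $Eg_+-\overline{Eg_-}$, whose frequencies all exceed $-\pi$. Being real and periodic, it belongs to $\mathcal B$. ∎

### B. Sample correction

Projecting onto the consistent signals in the new norm would lead to another pseudo-inverse. We instead keep the original criterion inside the correction, and define

$$\Gamma_{\boldsymbol\theta}z:=\begin{cases}\displaystyle\arg\min_{u\in L^2}\ \|u-z\|_W^2+\|Su-\boldsymbol\theta\|_P^2,&N\ge T,\\[1ex]\displaystyle\arg\min_{u\in L^2:\,Su=\boldsymbol\theta}\ \|u-z\|_W^2+\|u\|^2,&N<T.\end{cases}\tag{9}$$

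Both problems decouple over the intervals. For $N\ge T$,

$$\Gamma_{\boldsymbol\theta}z=z+\sum_n\lambda_n\frac{\theta_n-\langle h_n,z\rangle}{\|h_nW\|^2}h_nW^2,\qquad\lambda_n:=\frac{\|h_nW\|^2}{\|h_n\|^2+\|h_nW\|^2}.\tag{10}$$

For $N<T$, put $z':=z/(1+W^2)$ and $W':=W/\sqrt{1+W^2}$. Then

$$\Gamma_{\boldsymbol\theta}z=z'+\sum_n\frac{\theta_n-\langle h_n,z'\rangle}{\|h_nW'\|^2}h_nW'^2.$$

The map $\Gamma_{\boldsymbol\theta}$ is affine, with linear part $\Gamma:=\Gamma_{\mathbf 0}$. Let $\beta$ be the symmetric bilinear form of the second term of (9) at $\boldsymbol\theta=\mathbf 0$. Optimality gives $\langle z-\Gamma z,\Gamma y\rangle_W=\beta(\Gamma z,\Gamma y)$ for all $y,z$. Hence $\Gamma$ is self-adjoint for $\langle\cdot,\cdot\rangle_W$, and

$$\langle z-\Gamma z,\Gamma z\rangle_W\ge0,\qquad\text{minimum value in (9) at }\boldsymbol\theta=\mathbf 0\ =\ \langle z-\Gamma z,z\rangle_W.\tag{11}$$

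### C. Algorithm and limit

We iterate

$$u^{(k)}:=P_Wz^{(k)},\qquad z^{(k+1)}:=Mz^{(k)}:=z^{(k)}-u^{(k)}+\Gamma_{\boldsymbol\theta}\big(2u^{(k)}-z^{(k)}\big).\tag{12}$$

Its rate is controlled by the following requirement.

**Condition 1.** *For some $\kappa\in(0,1]$:*

*(i) $\langle u-\Gamma u,u\rangle_W\ge\kappa\|u\|_W^2$ for all $u\in\mathcal B$;*

*(ii) $\langle\Gamma b,b\rangle_W\ge\kappa\|b\|_W^2$ for all $b$ with $P_Wb=0$.*

**Proposition 3.** *Under Condition 1, $M$ is a contraction of factor $\sqrt{1-\kappa}$ for $\|\cdot\|_W$. Its fixed point $z^*$ satisfies $P_Wz^*=S_P^\dagger\boldsymbol\theta$.*

*Proof.* Write $z=u+b$ with $u=P_Wz$. The linear part of $M$ sends $z$ to $z-r$, where $r:=(I-\Gamma)u+\Gamma b$. As $\Gamma$ is self-adjoint and $\langle u,b\rangle_W=0$, the cross terms cancel in

$$\langle z,r\rangle_W=\langle u-\Gamma u,u\rangle_W+\langle\Gamma b,b\rangle_W\ge\kappa\|z\|_W^2.$$

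Applied to $u-b$, the inequality in (11) reads $\langle r-b,u-r\rangle_W\ge0$, that is, $\|r\|_W^2\le\langle z,r\rangle_W$. Therefore

$$\|z-r\|_W^2\le\|z\|_W^2-\langle z,r\rangle_W\le(1-\kappa)\|z\|_W^2.$$

At the fixed point $z^*=u^*+b^*$, we have $\Gamma_{\boldsymbol\theta}(u^*-b^*)=u^*$. Restricted to $u\in\mathcal B$, the first term of (9) is then $\|u-u^*\|_W^2+\|b^*\|_W^2$, which is stationary at $u^*$. So $u^*$ is also a stationary point, hence a minimizer, of the convex second term over the admissible $u\in\mathcal B$. For $N\ge T$, it is the unique least-squares solution. For $N<T$, it is the solution of $Su=\boldsymbol\theta$ of least norm. ∎

## V. Construction of the weight

The logarithm of $W$ will be close to the potential of a density of mean 1. This density is obtained by thinning $w$ when $N>T$ and by adding to $w$ when $N<T$. It agrees with $w$ wherever $W$ is far from 1.

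### A. Smoothing and potentials

For $y>0$, let $\Phi_y$ be convolution on $\mathbb R$ with the Poisson kernel $y/(\pi(t^2+y^2))$. Its frequency response is $e^{-y|\xi|}$, so $\Phi_y\Phi_r=\Phi_{y+r}$, with $\Phi_0:=I$. For $y\ge0$ and bounded periodic $m$, define

$$K_y(t):=\log\Big|2\sin\frac{\pi(t+iy)}T\Big|,\qquad U^m:=K_0*m,$$

where $*$ is circular convolution. The potential $U^m$ is continuous, and its Fourier coefficients at $\xi\ne0$ are those of $m$ multiplied by $-\pi/|\xi|$. Comparing coefficients gives, for $m$ of mean $\sigma$,

$$K_y*m=\Phi_yU^m+\pi\sigma y=U^m+\pi\int_0^y\Phi_rm\,dr.\tag{13}$$

### B. Thinning or filling the firing rate

Assume $N\ne T$ and $|\sigma-1|\le Q^{-4}$. Starting from $v_0^\sigma:=0$, define pointwise

$$v_{k+1}^\sigma:=\max\big(0,\ \Phi_\eta v_k^\sigma+q_\sigma\big),\qquad q_\sigma:=\nu\pi\eta(\sigma-w).\tag{14}$$

This is the value iteration of an optimal stopping problem. To a bounded function $v$, we attach the function of mean $\sigma$

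$$m[v,\sigma]:=\sigma-\nu\,\frac{v-\Phi_\eta v}{\pi\eta}.\tag{15}$$

Let $k_0:=\lceil40Q^4\rceil$. The following is proved in Appendix A.

**Proposition 4.** *Let $N\neq T$ and $|\sigma-1|\le Q^{-4}$.*

*(i) The functions $v_k^\sigma$ increase to a limit $v^\sigma\le8Q^2$. Moreover $v^\sigma-v_{k_0}^\sigma\le\eta Q^{-2}$ and $|v^\sigma-v_{k_0}^1|\le C$.*

*(ii) The density $m^\sigma:=m[v^\sigma,\sigma]$ satisfies $0\le m^\sigma\le2/\eta$ and $\nu(w-m^\sigma)\ge0$. It equals $w$ wherever $v^\sigma>0$. The function $v^\sigma$ vanishes somewhere.*

*(iii) If $N>T$ and $v^\sigma$ vanishes at a point of $I_n$, then $v^\sigma\le8\pi$ on $I_n$.*

When $N=T$, no recursion is needed. We then use only $\sigma=1$ and set $m^1:=w$.

### C. Choice of the zeros

The weight is computed in three steps.

1. If $N\ne T$, run $k_0$ steps of (14) with $\sigma=1$ and put $\hat m:=m[v_{k_0}^1,1]$. If $N=T$, put $\hat m:=w$.
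2. Put $\mu:=(1-Q^{-2})\hat m+Q^{-2}$. Cut $[0,T]$ into $T$ consecutive cells of unit $\mu$-mass, and let $a_j$ be the $\mu$-centroid of the $j$th cell.
3. Choose $E_0$ in (7) so that $\min W=1$ if $N\ge T$, and $\max W=1$ if $N<T$.

Step 2 is well defined. Proposition 4 gives $|\hat m-m^1|\le Q^{-2}/\pi$, so $\frac23Q^{-2}\le\mu\le3/\eta$. From now on, $W$ is this weight. Appendix B proves the next statement.

**Proposition 5.** *For each $\sigma$ allowed above:*

*(i) $W(s)/W(t)\asymp\exp\big(U^{m^\sigma}(s)-U^{m^\sigma}(t)\big)$ for all $s,t$;*

*(ii) $W\asymp\exp(\nu v^\sigma)$ if $N\ne T$;*

*(iii) $\max W/\min W\lesssim e^{8Q^2}$ and $|(\log W)'|\lesssim1$.*

## VI. Sampling in the weighted space

### A. Signals with prescribed zeros

We say that a finite multiset $Z\subset(0,T]$ *follows* a density $m$ if

$$\Big|\#(Z\cap(0,t])-\int_0^tm\Big|\le5\qquad\text{for all }t\in[0,T].$$

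Put $G_y(t):=\exp\sum_{\zeta\in Z}K_y(t-\zeta)$. If a nonzero $g\in\mathcal B_D$ has $D-1$ zeros forming $Z$, then $|g|$ is a constant multiple of $G_0$. The following lemma is proved in Appendix C.

**Lemma 1.** *Let $Z$ follow $m$, with $0\le m\le3/\eta$, and let $0<\delta\le\eta$. Each interval of length $\eta$ contains at most $C$ points of $Z$ modulo $T$, and*

$$\frac{G_\delta(s)}{G_\delta(t)}\le C\Big(1+\frac{d(s-t)}\delta\Big)^{C}e^{U^m(s)-U^m(t)},\tag{16}$$

$$C^{-1}G_\delta(t)\prod_{\zeta\in Z}\min\Big(1,\frac{d(t-\zeta)}\delta\Big)\le G_0(t)\le G_\delta(t).\tag{17}$$

The growth with distance in (16) would make our bounds depend on $T$. We remove it with a multiplier of small bandwidth. Fix an absolute integer $p$ such that $2p-2$ exceeds the exponent in (16), and put

$$J:=1+\Big\lfloor\frac{T}{2pQ^4}\Big\rfloor,\qquad\chi(t):=\Big(F_J\big(t-\tfrac T{4J}\big)+F_J\big(t+\tfrac T{4J}\big)\Big)^p,\qquad\chi_s(t):=\chi(t-s).$$

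The function $\chi$ is even and has degree $p(J-1)$. In the two Fejér terms, the numerators sum to 1 and the denominators are at most $\pi^2(1+d(t))^2$. Together with (6) and $T/J\lesssim1$, this gives $\chi\asymp\omega^p$. So for $\delta\asymp1$ with $\delta\le\eta$, (16) becomes

$$\chi(s-t)\,\frac{G_\delta(s)}{G_\delta(t)}\lesssim\omega(s-t)\,e^{U^m(s)-U^m(t)}.\tag{18}$$

Let $\epsilon:=2p(J-1)/T\le Q^{-4}$. Define $m^\pm:=m^{1\pm\epsilon}$, whose masses are the odd integers $D^\pm:=(1\pm\epsilon)T$. Multiplication by $\chi_s$ maps $\mathcal B_{D^-}$ into $\mathcal B$, and $\mathcal B$ into $\mathcal B_{D^+}$. When $N=T$, we have $Q\ge2T$ and so $\epsilon=0$.

**Lemma 2.** *Let $|g|$ be a constant multiple of $G_0$, where $Z$ follows $m^+$ or $m^-$. For all $j$ and $s$,*

$$\chi(s-t_j)\frac{|g(s)|}{W(s)}\lesssim\omega(s-t_j)\frac{\langle h_j,|g|\rangle}{\|h_jW\|}.\tag{19}$$

*Proof.* By Proposition 5(iii) and $\alpha\le1/\eta$, the Lipschitz constant of $\log(h_jW)$ on $I_j$ is $\lesssim1$. So $I_j$ contains an interval of length $\ell\asymp1$, $\ell\le\eta$, on which

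$$h_jW\ge e^{-1}\sup h_jW\gtrsim\|h_jW\|.$$

Let $\delta$ be a small absolute multiple of $\ell$. By Lemma 1, at least half of this interval is at distance at least $\delta$ from $Z$. For $t$ in that part, (17), (18) and Proposition 5(i) yield

$$\chi(s-t)\frac{|g(s)|}{W(s)}\lesssim\omega(s-t)\frac{|g(t)|}{W(t)}\lesssim\omega(s-t)\frac{h_j(t)|g(t)|}{\|h_jW\|}.$$

As $|t-t_j|\le L$, we may replace $t$ by $t_j$ in $\chi$ and $\omega$. Integrating over $t$ gives (19). ∎

The instants $t_1,\dots,t_N$ are $\eta$-separated modulo $T$, so $\sum_j\omega(s-t_j)\lesssim1$. Since $\int_0^T\omega\le2$, the Cauchy–Schwarz inequality gives

$$\Big\|\sum_jb_j\,\omega(\cdot-t_j)\Big\|^2\lesssim\sum_jb_j^2\qquad\text{for all real }b_j.\tag{20}$$

### B. Stable sampling

**Proposition 6.** *If $N\ge T$, then $\|u\|_W\lesssim\|Su\|_W$ for all $u\in\mathcal B$.*

*Proof.* Here $0\le m^+\le w$. Let $\mathsf A$ be the set of indices $n$ with $\lfloor\int_0^{t_n}m^+\rfloor>\lfloor\int_0^{t_{n-1}}m^+\rfloor$. Each $I_n$ has $m^+$-mass at most 1, so $\mathsf A$ has $D^+$ elements. If one interior point is taken in each of the corresponding intervals but one, the resulting set follows $m^+$.

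Fix $s$. For $j\in\mathsf A$, choose a nonzero $g_j\in\mathcal B_{D^+}$ with

$$\langle h_n,g_j/\chi_s\rangle=0\qquad\text{for }n\in\mathsf A\setminus\{j\}.$$

This is possible as there are $D^+-1$ constraints. Each one forces a zero of $g_j$ inside $I_n$, and there can be no other zeros. Thus Lemma 2 applies, and $g_j$ has constant sign on $I_j$. Since $\chi_s\asymp\chi(s-t_j)$ on $I_j$, (19) gives

$$\frac{|g_j(s)|}{W(s)}\lesssim\omega(s-t_j)\frac{|\langle h_j,g_j/\chi_s\rangle|}{\|h_jW\|}.$$

The $g_j$ are biorthogonal to $D^+$ linear forms, up to nonzero factors, so they form a basis of $\mathcal B_{D^+}$. For $u\in\mathcal B$, we therefore have

$$u\chi_s=\sum_{j\in\mathsf A}\frac{\langle h_j,u\rangle}{\langle h_j,g_j/\chi_s\rangle}\,g_j.$$

Evaluating at $s$, we obtain

$$\frac{|u(s)|}{W(s)}\lesssim\sum_j\frac{|\langle h_j,u\rangle|}{\|h_jW\|}\,\omega(s-t_j).$$

This holds for every $s$, and (20) concludes the proof. ∎

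### C. Stable interpolation

Let $\mathsf K$ be the set of indices $n$ such that $m^-\ge w$ throughout $I_n$. For $N\le T$, it contains every index. For $N>T$ and $n\notin\mathsf K$, Proposition 4(ii) shows that $v^{1-\epsilon}$ vanishes somewhere in $I_n$. By Propositions 4(iii) and 5(ii),

$$W\lesssim1\quad\text{on }I_n\text{ for all }n\notin\mathsf K.\tag{21}$$

**Proposition 7.** *For any $(c_n)_{n\in\mathsf K}$, there is $u\in\mathcal B$ such that $\langle h_n,u\rangle=c_n$ for $n\in\mathsf K$ and*

$$\|u\|_W^2\lesssim\sum_{n\in\mathsf K}c_n^2/\|h_nW\|^2.$$

*Proof.* Let $w_{\mathsf K}\le m^-$ be the restriction of $w$ to the intervals indexed by $\mathsf K$. Let $D$ be the odd number among $|\mathsf K|$ and $|\mathsf K|+1$. Then $D\le D^-$. For $1\le l\le(D^--D)/2$, let $y_l$ be the first point where $\int_0^{y_l}(m^--w_{\mathsf K})=2l$. Put

$$\rho(t):=\prod_l\sin^2\big(\pi(t-y_l)/T\big).$$

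For $j\in\mathsf K$, choose a nonzero $r_j\in\mathcal B_D$ with

$$\langle h_n,r_j\,\rho\,\chi_{t_j}\rangle=0\qquad\text{for }n\in\mathsf K\setminus\{j\}.$$

If $D>|\mathsf K|$, require also $r_j(t_j)=0$. These $D-1$ constraints force $D-1$ distinct zeros, none of them interior to $I_j$.

So $g_j:=r_j\rho\in\mathcal B_{D^-}$ has $D^--1$ zeros and does not change sign on $I_j$. Its zeros follow $m^-$. Indeed, the double zeros count $m^--w_{\mathsf K}$ with an error of at most 2, and the zeros of $r_j$ count $w_{\mathsf K}$ with an error of at most 3.

The function $f_j:=g_j\chi_{t_j}$ belongs to $\mathcal B$. Since $\chi_{t_j}\asymp1$ on $I_j$, (19) gives

$$\frac{|f_j(s)|}{W(s)}\lesssim\omega(s-t_j)\frac{|\langle h_j,f_j\rangle|}{\|h_jW\|}.$$

Take $u:=\sum_{j\in\mathsf K}c_jf_j/\langle h_j,f_j\rangle$ and apply (20). ∎

### D. Signals with zero samples

Under incomplete sampling, we also need to control the signals that the encoder does not see.

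**Proposition 8.** *If $N<T$, $f\in\mathcal B$ and $Sf=0$, then $\|f\|_W\lesssim\|f\|$.*

*Proof.* Assume $f\ne0$. Let $Z$ consist of one interior zero of $f$ from each $I_n$, so that $Z$ follows $w$. The density $m':=m^+-w\ge0$ has mass $D^+-N>0$. Its support $\Sigma$ lies in the closure of $\{v^{1+\epsilon}=0\}$. By Proposition 5(ii) and the continuity of $W$, we have $W\gtrsim1$ on $\Sigma$.

Fix $s$. Since $f\chi_s\in\mathcal B_{D^+}$, we can write

$$|f(t)\chi_s(t)|=G_0(t)\,|H(e^{2\pi it/T})|$$

with a polynomial $H$ of degree at most $D^+-N-1$. Consider the function of $z\in\mathbb C$

$$\log|H(z)|-\int_0^T\log|z-e^{2\pi ir/T}|\,m'(r)\,dr.$$

It is upper semicontinuous, is subharmonic off the image of $\Sigma$, and tends to $-\infty$ at infinity. Its maximum is therefore attained at $e^{2\pi it/T}$ for some $t\in\Sigma$. For this $t$,

$$|H(e^{2\pi is/T})|\le|H(e^{2\pi it/T})|\,e^{U^{m'}(s)-U^{m'}(t)}.\tag{22}$$

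Let $\delta:=\eta/2$, and let $B(t)$ be the maximum of $|f|$, $|f'|$ and $|f''|$ on $[t-1,t+1]$. At most two points of $Z$ are at distance less than $\delta$ from $t$. The remainder formula of polynomial interpolation at these points gives

$$|f(t)|\le B(t)\prod_{\zeta\in Z}\min(1,d(t-\zeta)/\delta).$$

With (17), we get $|H(e^{2\pi it/T})|\le CB(t)\chi(s-t)/G_\delta(t)$. If $t\in Z$, this follows by continuity.

We now combine this bound with (22), with (18) for the density $w$, and with Proposition 5(i):

$$|f(s)|\lesssim B(t)\,\omega(s-t)\,e^{U^{m^+}(s)-U^{m^+}(t)}\lesssim B(t)\,\omega(s-t)\,W(s).$$

Finally, $B(t)^2\le C\sum_{k=0}^3\int_{t-1}^{t+1}(f^{(k)})^2$. Hence

$$\frac{f(s)^2}{W(s)^2}\lesssim\sum_{k=0}^3\int_0^T\omega(s-r)f^{(k)}(r)^2\,dr.$$

Integrate over $s$ and use $\|f^{(k)}\|\le\pi^k\|f\|$. ∎

## VII. Rate of convergence

We can now verify Condition 1 in every sampling situation.

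**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $T\ge3$ be odd, let the firing instants be arbitrary, and let the kernels be as in Section II-B, with any $\alpha\ge0$. Let $Q$ be given by (3) and (4), and $W$ by Section V-C. For every $\boldsymbol\theta\in\mathbb R^N$:*

*(i) The map $M$ of (12) is a contraction for $\|\cdot\|_W$, of factor at most $1-Q^{-C}$.*

*(ii) From any $z^{(0)}\in L^2$, the estimates $u^{(k)}$ converge to $S_P^\dagger\boldsymbol\theta$.*

*(iii) From $z^{(0)}=0$ and for $0<\tau<1$,*

$$\|u^{(k)}-S_P^\dagger\boldsymbol\theta\|\le\tau\|\boldsymbol\theta\|_P\qquad\text{for all }k\ge Q^C\log(2/\tau).$$

*Proof.* We show that Condition 1 holds with $\kappa\gtrsim1$.

*Part (i) of Condition 1 for $N\ge T$.* As $W\ge1$, we have $\lambda_n\ge1/2$. By (10) and Proposition 6,

$$\langle u-\Gamma u,u\rangle_W\ge\tfrac12\|Su\|_W^2\gtrsim\|u\|_W^2.$$

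*Part (i) of Condition 1 for $N<T$.* Here $W\le1$, so $\|\cdot\|\le\|\cdot\|_W$. Given $u\in\mathcal B$, Proposition 7 provides $u_1\in\mathcal B$ with $Su_1=Su$ and $\|u_1\|_W\lesssim\|Su\|_W$. Applying Proposition 8 to $u-u_1$, we find

$$\|u\|_W\lesssim\|Su\|_W+\|u\|.$$

Since $S\Gamma u=0$, we have $\|Su\|_W\le\|u-\Gamma u\|_W$. Also $\|u\|\le\|u-\Gamma u\|_W+\|\Gamma u\|$. By (11),

$$\|u\|_W^2\lesssim\|u-\Gamma u\|_W^2+\|\Gamma u\|^2=\langle u-\Gamma u,u\rangle_W.$$

*Part (ii) of Condition 1.* Let $\Pi$ be the orthogonal projection onto the span of $(e_n)_{n\in\mathsf K}$, for $\langle\cdot,\cdot\rangle_W$. We claim that

$$\langle\Gamma b,b\rangle_W\gtrsim\|b-\Pi b\|_W^2\qquad\text{for all }b.\tag{23}$$

For $N\ge T$, this follows from (10), because (21) gives $1-\lambda_n\gtrsim1$ for $n\notin\mathsf K$. For $N<T$, the signal $\frac12(b-\Pi b)$ is admissible in (9) with $z=b$ and $\boldsymbol\theta=\mathbf 0$. Its cost is at most $\|b\|_W^2-\frac12\|b-\Pi b\|_W^2$, and (11) gives (23).

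Assume now $P_Wb=0$. By Proposition 7, there is $u\in\mathcal B$ with $\Pi u=\Pi b$ and $\|u\|_W\lesssim\|\Pi b\|_W$. From $\langle b,u\rangle_W=0$, we get

$$\|\Pi b\|_W^2=-\langle b-\Pi b,u\rangle_W\lesssim\|b-\Pi b\|_W\,\|\Pi b\|_W.$$

So $\|b\|_W\lesssim\|b-\Pi b\|_W$, and (23) completes the verification. Proposition 3 now proves statements (i) and (ii) of the theorem.

*Statement (iii).* Let $\gamma\le1-Q^{-C}$ be the contraction factor. Then $\|z^*\|_W\le\|M0\|_W/(1-\gamma)$, where $M0=\Gamma_{\boldsymbol\theta}0$. Test (9) with $u=0$ if $N\ge T$, and with $u=\sum_n\theta_nh_n/\|h_n\|^2$ if $N<T$. In both cases,

$$\|\Gamma_{\boldsymbol\theta}0\|_W\le\sqrt2\,\|\boldsymbol\theta\|_P/\min W.$$

By Proposition 5(iii),

$$\|u^{(k)}-S_P^\dagger\boldsymbol\theta\|\le(\max W)\,\gamma^k\|z^*\|_W\lesssim e^{8Q^2}\gamma^k\|\boldsymbol\theta\|_P.$$

This gives (iii) after enlarging $C$. ∎

For exact data $\boldsymbol\theta=Sx$ with $x\in\mathcal B$ and $N\ge T$, the conclusion becomes $\|u^{(k)}-x\|\le\tau\|x\|$. For noisy data, the limit is that of POCS, so the noise behavior studied in [4] carries over unchanged. In the example of Section III, (12) needs $(8L)^C\log(2/\tau)$ steps for all $T$. POCS needs $\exp(\Omega(L^{2/3}))$ steps just to halve its worst initial error.

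## VIII. Discretization of the iteration

### A. Case of unique reconstruction

When $N\ge T$, the iteration can be carried out on vectors of length $N$, in the manner of [3], [4]. Define

$$\mathcal E\mathbf c:=\sum_nc_n\frac{h_nW^2}{\|h_nW\|^2},\qquad R:=P_W\mathcal E,\qquad\Lambda:=\operatorname{diag}(\lambda_n).$$

**Proposition 9.** *Let $N\ge T$ and $z^{(0)}=0$. Then $u^{(k)}=R\mathbf b^{(k)}$, where $\mathbf b^{(0)}=\mathbf c^{(0)}=\mathbf 0$ and*

$$\mathbf c^{(k+1)}=\Lambda\big(\boldsymbol\theta+\mathbf c^{(k)}-SR(\mathbf b^{(k)}+\mathbf c^{(k)})\big),\qquad\mathbf b^{(k+1)}=\mathbf b^{(k)}+\mathbf c^{(k+1)}.$$

*Proof.* We show by induction that $z^{(k)}=R(\mathbf b^{(k)}-\mathbf c^{(k)})+\mathcal E\mathbf c^{(k)}$. This form implies $u^{(k)}=R\mathbf b^{(k)}$. Since $S\mathcal E=I$, it also implies

$$S(2u^{(k)}-z^{(k)})=SR(\mathbf b^{(k)}+\mathbf c^{(k)})-\mathbf c^{(k)}.$$

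Then (10) and (12) give $z^{(k+1)}=u^{(k)}+\mathcal E\mathbf c^{(k+1)}$, which has the required form. ∎

Each step thus costs one product by a fixed $N\times N$ matrix, as in discrete-time POCS. The entries of $SR$ are integrals of explicit functions, by (8).

### B. Future research

Theorem 1 counts steps in exact arithmetic. It does not reduce the sensitivity of $S_P^\dagger$ to noise, and a finite-precision implementation must accommodate the dynamic range of $W$. The exponent produced by our proof is large, and we claim no numerical advantage at the parameter values tested in [4].

The convergence theorem of [4] also applies on the real line and to arbitrary orthogonal kernels. Our rate is proved only for periodic signals and for the positive kernels of Section II-B. Extending it to those settings, finding the best exponent, and truncating the filters remain open.

## IX. Conclusion

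For periodic bandlimited inputs, the exponential slowness of POCS in the presence of long silent intervals is avoidable. The firing instants determine a weight for which the lowpass projection is explicit and the relevant sampling and interpolation constants are polynomial in $L/\eta$. A Douglas–Rachford iteration in that weight keeps the original least-squares and minimum-norm criteria. It reaches the same pseudo-inverse as POCS in $(2L/\eta)^C\log(2/\tau)$ steps, for any leakage and on either side of the Nyquist rate.

## Appendix

We use the following properties, which can be read off the Poisson kernel. For $v\ge0$, $\Phi_yv(t)/y$ is nonincreasing in $y$, and $\Phi_yv(s)\le3\Phi_yv(t)$ when $|s-t|\le y$. For bounded $v$, both $|\partial_y\Phi_yv|$ and $|\partial_t\Phi_yv|$ are at most $\|v\|_\infty/y$.

We also have $|\sin(\pi(t+iy)/T)|^2\ge2(d(t)+y)^2/T^2$ and $K_y'(T/2)=0$. Therefore, for $y>0$,

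$$|K_y''(t)|\le\frac5{(d(t)+y)^2},\qquad|K_y'(t)|\le\frac5{d(t)+y}.\tag{24}$$

### A. Proof of Proposition 4

*(i)* Write $q=q_\sigma$, so that $|q|\le4$. By (3), every bounded interval $I\subset\mathbb R$ satisfies

$$\nu\int_I(w-1)\ge|I|/L-2L.$$

The Poisson kernel is a superposition of indicators of centered intervals, with total height $1/(\pi y)$. Hence $\nu\Phi_y(w-1)\ge1/L-2L/(\pi y)$.

Take $n:=\lceil2L^2/\eta\rceil\le Q^2$ and $y:=n\eta$. As $|\sigma-1|\le1/(4L)$, we obtain $\Phi_yq\le-1/Q$. The function $\psi:=4n+\sum_{j=0}^{n-1}\Phi_{j\eta}q$ then satisfies

$$0\le\psi\le8Q^2,\qquad\Phi_\eta\psi+q\le\psi-1/Q.$$

By induction, the functions $v_k^\sigma$ increase and stay below $\psi$. Their limit $v=v^\sigma$ solves $v=\max(0,\Phi_\eta v+q)$.

Put $\phi:=\psi-v\ge0$. On $\Omega:=\{v>0\}$,

$$0\le\Phi_\eta\phi\le\phi-1/Q\le\big(1-1/(8Q^3)\big)\phi.$$

In particular $\phi\ge1/Q$ on $\Omega$. The error $\delta_k:=v-v_k^\sigma$ vanishes off $\Omega$ and satisfies $\delta_{k+1}\le\Phi_\eta\delta_k$ on $\Omega$. Since $\delta_0\le8Q^3\phi$, induction gives

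$$\delta_k\le8Q^3\big(1-1/(8Q^3)\big)^k\phi\le64Q^5e^{-k/(8Q^3)}.$$

At $k=k_0$, this is at most $64Q^5e^{-5Q}\le2Q^{-3}\le\eta Q^{-2}$. Finally, (14) is nonexpansive in the supremum norm, so $|v_{k_0}^\sigma-v_{k_0}^1|\le k_0\pi\eta|\sigma-1|\le C$.

*(ii)* On $\Omega$, we have $v-\Phi_\eta v=q$, so $m^\sigma=w$. Off $\Omega$, we have $q\le v-\Phi_\eta v\le0$. There, $m^\sigma$ lies between $\sigma$ and $w$, and $\nu(w-m^\sigma)\ge0$. If $v$ never vanished, $w$ would have mean $\sigma$, which contradicts $|N/T-1|\ge1/L$.

*(iii)* Suppose $v(s)=0$ with $s\in I_n$. Then

$$0\le\Phi_\eta v(s)\le\pi\eta(1/\Delta t_n-\sigma),$$

so $\sigma\Delta t_n\le1$. Let $y:=\eta\lceil\Delta t_n/\eta\rceil$, which lies in $[\Delta t_n,2\Delta t_n]$. The properties of the Poisson kernel give $\Phi_yv(s)\le2\pi$, and then $\Phi_yv\le6\pi$ on $I_n$.

The inequality $v\le\Phi_\eta v+\pi\eta\sigma$ holds everywhere. Iterating it gives $v\le\Phi_yv+\pi\sigma y$, which is at most $8\pi$ on $I_n$. ∎

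### B. Proof of Proposition 5

Write $f\approx g$ when $\sup(f-g)-\inf(f-g)\le C\log Q$.

*1) From the recursion to potentials.* Assume $N\ne T$. Let $v$ be $v^\sigma$ or $v_{k_0}^1$, and let $m$ be its density (15). Comparing Fourier coefficients gives

$$U^m=\frac\nu\eta\int_0^\eta\Phi_rv\,dr+\text{constant}.\tag{25}$$

Put $g:=v-\Phi_\eta v$, so that $|g|\le C$. With $n:=\lceil Q^2\rceil$, we have

$$v=\sum_{j=0}^{n-1}\Phi_{j\eta}g+\Phi_{n\eta}v.$$

For $r\le\eta$ and $j\ge1$, the operator $(\Phi_r-I)\Phi_{j\eta}$ has norm at most $1/j$ on bounded functions. Since $0\le v\le8Q^2$, it follows that $|\Phi_rv-v|\le C\log Q$. Thus $U^m\approx\nu v$. With Proposition 4(i),

$$U^{m^\sigma}\approx\nu v^\sigma\approx\nu v_{k_0}^1\approx U^{\hat m}.$$

By (25), the oscillation of $U^{\hat m}$ is at most $8Q^2$. This bound also holds when $N=T$, since then $\int_0^T|K_0|\le2T\log2$, $w\le1/\eta$ and $Q=2T/\eta$. In all cases,

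$$U^\mu=(1-Q^{-2})U^{\hat m}\approx U^{\hat m}\approx U^{m^\sigma}.$$

*2) From the potential to the weight.* The cells $X_j$ have length at most $\ell:=2Q^2$. We have

$$\log\frac{W(t)}{E_0}-K_\eta*\mu(t)=\sum_j\Big(K_\eta(t-a_j)-\int_{X_j}K_\eta(t-r)\mu(r)\,dr\Big).\tag{26}$$

The modulus of the $j$th term is at most $\int_{X_j}|K_\eta'(t-r)|\,dr$. Since $a_j$ is the centroid, it is also at most $\ell\int_{X_j}|K_\eta''(t-r)|\,dr$.

Use the first bound for the cells within distance $\ell$ of $t$, and the second for the others. By (24), the total is at most $10\log(1+2\ell/\eta)+10$. By (13), $0\le K_\eta*\mu-U^\mu\le3\pi$. Hence $\log W\approx U^\mu$.

This proves (i) and the first bound of (iii). Statement (ii) follows because $\nu\log W\approx v^\sigma$ and both functions have minimum 0.

The derivative of (26) is bounded by $\int_0^T|K_\eta''|\le10/\eta$. By (13), $(K_\eta*\mu)'=(\Phi_\eta U^\mu)'$, which is bounded by $8Q^2/\eta$. This completes (iii). ∎

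### C. Proof of Lemma 1

The bound on the number of points follows from the definition and from $m\le3/\eta$.

For (16), put $\phi(r):=K_\delta(s-r)-K_\delta(t-r)$. This function has mean zero, so $|\phi(T)|\le\int_0^T|\phi'|$. Integration by parts gives

$$\Big|\sum_{\zeta\in Z}\phi(\zeta)-\int_0^T\phi\,m\Big|\le10\int_0^T|\phi'|.$$

Let $\ell:=d(s-t)$. By (24), the region $d(t-r)\le2\ell$ contributes at most $20\log(1+3\ell/\delta)$ to $\int|\phi'|$. Elsewhere, $|\phi'(r)|\le20\ell/d(t-r)^2$, which contributes at most 20. By (13), $\int\phi\,m$ differs from $U^m(s)-U^m(t)$ by at most $3\pi$. Exponentiating gives (16).

For (17), observe that

$$1\le e^{2K_\delta(t)-2K_0(t)}=1+\frac{\sinh^2(\pi\delta/T)}{\sin^2(\pi t/T)}\le1+\frac{C\delta^2}{d(t)^2}.$$

Each interval of length $\delta$ contains a bounded number of points of $Z$. So the product of these factors over the points with $d(t-\zeta)\ge\delta$ is bounded. The remaining points are bounded in number, and each contributes at most $(1+C)\delta^2/d(t-\zeta)^2$. ∎
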